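\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Reach of Recommendations:\\ Decaying Trust and Self-Organized Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If everybody passes every product on to her friends, and every ignored recommendation costs some trust, how far will the next product travel? And could a seller who controlled all recommendations sell much more? We study these questions by placing the trust rule of D\"utting, Henzinger and Weber on each tie of a bounded-degree network of $n$ people. A tie has one trust level, which drops after a failure and recovers at rate $\eps$ while the tie is idle. Products are launched one at a time, each at a random person.

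The first part concerns sales. In the long run no strategy makes more than $O(\eps n)$ successful recommendations per product. If the network is viral at full trust, even after a small fraction of its ties is deleted, then always recommending reaches $\Omega(\eps n)$ people per product.

The second part shows that always recommending drives the network to the exact threshold of virality. We assume that the network is viral at full trust, that no small group can sustain a cascade by itself (a spectral condition), that a recommendation does not raise trust in expectation, and that $1/n\ll\eps\ll1$. Then, in almost all rounds of any horizon much longer than $1/\eps$, a product $q$ times as appealing as the usual ones has expected reach $\Theta(1/(1-q))$ if $q<1$ and $\Omega(n)$ if $q>1$. Under an $\ell^3$ version of the spectral condition, a usual product reaches $k$ people with probability $\Theta(k^{-1/2})$, for each fixed $k$ as $n\to\infty$. The network need not be random, symmetric or locally tree-like.

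\vspace{6pt}\noindent{\bf Keywords:} recommendations, viral marketing, trust loss, percolation, self-organized criticality
\end{abstract}

\section{Introduction}

Imagine a shop that gives a new product to one customer every day, and pays each buyer for every friend she wins over. The first campaigns may sweep through the whole network. But they also produce many unwanted recommendations, and people begin to listen less. Later campaigns die out earlier, which gives trust time to return. Where does this end?

D\"utting, Henzinger and Weber~\cite{DHW} modelled this loss and recovery of trust for a single pair of people. They proved that someone who recommends in every round makes only boundedly many sales in expectation, even if each sale restores full trust. They explicitly left cascades aside. In a network, however, a person has something to recommend only when a cascade reaches her. So the trust on all ties determines how often each tie is used, and this in turn determines the trust.

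One could expect such a system to collapse, as a single tie does, or to alternate between booms and long quiet periods. We prove that, under the assumptions listed in Section~\ref{sec:contrib}, it does neither. It moves to the critical point of the cascade process and stays there, although nobody observes that point or aims for it. This behavior is known as \emph{self-organized criticality}~\cite{BTW}.

\subsection{Related Work}

Our trust rule is that of~\cite{DHW}, and Lemma~\ref{lem:budget} is a finite-window version of their boundedness theorem. A single campaign follows the independent cascade model~\cite{KKT}. Leskovec, Adamic and Huberman~\cite{LAH} found in referral data that repeated recommendations lose their effect, and that viral marketing is far less epidemic than one might hope. Fatigue has been included in the online choice of influencers~\cite{LCCM} and in ad auctions for one user~\cite{CFLMV}. Gleeson et al.~\cite{GWOL} derive critical cascades from a different mechanism, competition for attention, using a branching process approximation.

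The idea that slow recovery and fast depletion can hold a system at a critical point comes from physics~\cite{BTW,DMVZ}. The closest models are neural networks with depressing synapses~\cite{LHG}. Like ours, they have no conserved quantity, and their criticality has been disputed. Bonachela et al.~\cite{BFTM} argue that such systems generically only hover around the critical point. Campos et al.~\cite{CCCK} give numerical evidence for exact criticality on a fixed random network. They also observe that correlations between links invalidate the mean-field calculation.

The closest rigorous result that we know in the literature is due to R\'ath and T\'oth~\cite{RT}; see also~\cite{CRY}. They prove self-organized criticality, with tail $k^{-1/2}$, for forest fires on the complete graph. Their lightning rate lies in the same window as our $\eps$. Their analysis rests on closed equations for the cluster sizes, which a fixed sparse network does not have. More recently, Hoffman et al.~\cite{HJJM} proved self-organized criticality for activated random walk in one dimension, where particles are conserved away from the boundary. We know of no earlier proof for a non-conservative model on bounded-degree networks with arbitrary short cycles.

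On the technical side we rely on percolation theory. Lemma~\ref{lem:growth} follows the triangle condition method of Aizenman and Newman~\cite{AN}. It was extended to the cluster size tail in~\cite{BA} and to finite transitive graphs in~\cite{BCHSS}. Treating connection probabilities as an operator follows Hutchcroft~\cite{H20}. The entropy comparison in Lemma~\ref{lem:tail} is due to Dewan and Muirhead~\cite{DM}, has its origin in~\cite{N86}, and was used for the same purpose in~\cite{H22}. Lemma~\ref{lem:giant} uses sprinkling as in~\cite{ABS}. What we add is a version of these estimates that holds for \emph{every} assignment of trust to the ties, however uneven. We therefore never need to know the distribution of trust that the dynamics produce.

\subsection{Classification of Networks}\label{sec:networks}

A \emph{network} is a simple graph with $n$ vertices (people), edge set $E$ (ties) and maximum degree at most $d$. Given $p\in[0,1]^E$, declare each tie $e$ \emph{open} with probability $p(e)$, independently. Let $\CC(x)$ be the \emph{cluster} of $x$, that is, the set of people joined to $x$ by open paths. We write $\CC$ for the cluster of a uniformly random person, and call
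\[
\chi(p)=\Ee_p|\CC|
\]
the \emph{reach} of $p$. Fix the full trust level $p_0\in(0,1)$. We also write $p_0$ for the constant vector. We distinguish the following properties of a sequence of networks with $n\to\infty$. The constants in them, as well as $d$, must not depend on $n$.

\begin{itemize}
\item \emph{Viral.} For some $\theta>0$ we have $\chi(p_0)\ge\theta n$.
\item \emph{Robust.} For some $\theta>0$ we have $\chi(p_0)\ge\theta n$ after deleting any set of at most $\theta n$ ties.
\item \emph{Dispersed.} There are $j\ge1$, $\eta>0$ and $\rho<1$ with the following property. Let $Q(x,y)$ be the probability, under $p_0$, that an open self-avoiding path of exactly $j$ ties joins $x$ to $y$. Then for every set $U$ of at most $\eta n$ people, the $U\times U$ submatrix $Q_U$ has largest eigenvalue at most $\rho$.
\item \emph{Strongly dispersed.} The same holds with the $\ell^3$ operator norm of $Q_U$ in place of its largest eigenvalue. This implies that the networks are dispersed.
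\end{itemize}

For $j=1$ the matrix $Q$ is $p_0$ times the adjacency matrix. Dispersion then says that every small group, taken alone, is below the usual spectral epidemic threshold. Larger $j$ makes room for tightly knit groups of bounded size.

\vspace{6pt}\noindent{\em Example.} Take any $d_0$-regular graph whose second largest eigenvalue is at most $\mu$, where $0<\mu<d_0$. Add an \emph{arbitrary} graph of maximum degree $\Delta$ on the same people, such as a lattice or a union of cliques. The resulting networks are
\[
\begin{array}{ll}
\text{viral} & \text{if } p_0>(d_0-\mu)^{-1},\\
\text{dispersed} & \text{if } p_0<(\mu+\Delta)^{-1},\\
\text{strongly dispersed} & \text{if } p_0<(\mu+\Delta)^{-2/3}(d_0+\Delta)^{-1/3}.
\end{array}
\]
Indeed, the adjacency matrix of a set of at most $\eta n$ people has $\ell^2$ norm at most $\mu+\Delta+d_0\eta$ and $\ell^\infty$ norm at most $d_0+\Delta$. This gives the second claim and, by Riesz--Thorin interpolation, the third. For the first we argue as in~\cite{BS}. Choose $\eta$ with $b=(d_0-\mu)(1-\eta)>1/p_0$, and explore a cluster by testing ties that lead to new people. A set of $s\le\eta n$ people has at least $bs$ outgoing ties. So if the cluster has at most $\eta n$ people, then for some $m$ fewer than $m/b$ of the first $m$ tests succeed. Since $p_0>1/b$, with positive probability this never happens.

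For instance, a $102$-regular Ramanujan graph with up to $20$ arbitrary extra ties per person has all three properties at $p_0=0.015$.

\subsection{Our Contributions and Outline}\label{sec:contrib}

Section~\ref{sec:network} defines the model and determines the order of the best possible rate of sales on robust networks. Always recommending attains this order (Theorem~\ref{thm:sales}). If moreover a recommendation does not raise trust in expectation, cascade sizes have a polynomially heavy tail (Theorem~\ref{thm:heavy}). These results do not need dispersion.

Section~\ref{sec:soc} proves our main result, Theorem~\ref{thm:main}. It concerns viral, dispersed networks in which everybody always recommends, a recommendation does not raise trust in expectation, and the recovery rate satisfies $1/n\ll\eps\ll1$. In almost all rounds of any horizon much longer than $1/\eps$, the network is then critical. On strongly dispersed networks the tail of the cascade size has exponent exactly $1/2$. For this last conclusion both conditions on $\eps$ are necessary.

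\section{Recommending in a Network}\label{sec:network}

Each tie has a \emph{trust} level, which is shared by its two ends and starts at $p_0$. There is a loss rate $l\in(0,1)$ and a recovery factor $g=e^{\eps}$, where $0<\eps\le1$. In each round $t=0,1,\dots$ a new product is bought by a uniformly random person, the \emph{seed}.

A \emph{strategy} then repeatedly picks a tie that joins a buyer to a non-buyer and has not been used in this round, or it ends the round. It may depend on the whole history. A recommendation along a tie with trust $p$ succeeds with probability $p$, and the recipient then buys. Trust changes as follows.
\begin{itemize}
\item After a failure, $p$ becomes $lp$.
\item After a success, $p$ becomes $p_0$ (\emph{with reset}) or stays as it is (\emph{without reset}).
\item At the end of the round, on every unused tie, $p$ becomes $\min(gp,p_0)$.
\end{itemize}
We call the rule \emph{dissipative} if it is without reset, or if it is with reset and $p_0+l\le1$. A recommendation then does not raise trust in expectation, since with reset the new trust has mean $p(p_0+l(1-p))$.

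Let $p_t\in(0,p_0]^E$ be the trust at the start of round $t$. Let $S_t$ be the number of buyers in that round, including the seed. The round uses at most $dS_t$ ties.

The \emph{greedy} strategy continues, in any order, as long as a tie is available. Each tie is used at most once per round, so we may toss all coins of a round in advance. Hence under the greedy strategy, given the past, $S_t$ has the law of $|\CC|$ under $p_t$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $d,p_0,l$ and the constants of Section~\ref{sec:networks}. We put $A=\lceil\ln(1/l)/\eps\rceil$, so that $A$ idle rounds undo one failure. If an increasing event $\mathcal A$ always has a witness of at most $k$ open ties, then keeping each open tie with probability $\beta\le1$ shows that
\begin{equation}\label{eq:thin}
\Pp_{\beta p}(\mathcal A)\ge\beta^k\,\Pp_p(\mathcal A).
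\end{equation}

\subsection{One Tie at a Time}

\begin{lemma}\label{lem:budget}
There is $\kappa=\kappa(p_0,l)>0$ such that, under any strategy and in any window of at most $2/\eps$ rounds, a given tie has at least $i$ successes with probability at most $(1-\kappa)^i$.
\end{lemma}
\begin{proof}
Start from the beginning of the window or from a success on the tie. After $m$ further failures and no success, its trust is at most $p_0\min(1,e^2l^m)$. So, given the past, the probability of no further success in the window is at least
$\kappa=\prod_{m\ge0}\bigl(1-p_0\min(1,e^2l^m)\bigr)>0$.
\end{proof}

\begin{lemma}\label{lem:super}
Suppose the rule is dissipative. Let $F(p)=\Ee_p\Phi$, where $\Phi\ge0$ is an increasing function of the set of open ties, and let $0<\beta\le1$. Observe the process from the start of some round, after every recommendation and every recovery step. Let $p$ be the current trust and $m$ the number of recovery steps so far. Then $F(\beta g^{-m}p)$ is a supermartingale.
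\end{lemma}
\begin{proof}
The function $F$ is affine and non-decreasing in each coordinate. A recommendation changes one coordinate and does not increase its conditional mean. A recovery step increases no coordinate of $g^{-m}p$.
\end{proof}

\subsection{Many Ties}

\begin{theorem}\label{thm:sales}
Let $N\ge1/\eps$, and let $t$ be uniform in $\{0,\dots,N-1\}$. On every network, every strategy has $\Ee S_t\le1+C\eps n$. On robust networks, the greedy strategy has $\Ee S_t\ge c\eps n$.
\end{theorem}
\begin{proof}
Cover the horizon by at most $2\eps N$ windows of $\lceil1/\eps\rceil$ rounds. By Lemma~\ref{lem:budget} each contains at most $dn/\kappa$ successes in expectation. This is the upper bound.

For the lower bound consider the integer $\lceil\ln(p_0/p_t(e))/\eps\rceil$. It rises by at most $A$ when $e$ is used. When it is positive and $e$ is idle, it falls by one. So the number of rounds that start with $p_t(e)<p_0$ is at most $A+1$ times the number of uses of $e$.

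Put $\sigma=\Ee S_t$. By Markov's inequality, round $t$ starts with more than $\theta n$ ties below full trust with probability at most $(A+1)d\sigma/(\theta n)$. Otherwise $\chi(p_t)\ge\theta n$ by robustness, and this has probability at most $\sigma/(\theta n)$. Hence $\sigma\ge\theta n/((A+1)d+1)$.
\end{proof}

So once $\eps n$ is large, no planner and no payment scheme can improve on the greedy strategy by more than a constant factor on a robust network. On an isolated tie that is used in every round, the same behavior earns a bounded total~\cite{DHW}. The upper bound also shows that cascades of linear size are rare when $\eps$ is small. Large cascades nevertheless keep occurring.

\begin{theorem}\label{thm:heavy}
Consider the greedy strategy with a dissipative rule on robust networks. Let $N\ge C/\eps$, and let $t$ be uniform in $\{0,\dots,N-1\}$. Then for all integers $2\le k\le c\eps n$,
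\[
\Pp(S_t\ge k)\ge\frac{c}{k^2\ln k}.
\]
\end{theorem}
\begin{proof}
The successful recommendations of round $s$ form a tree rooted at the seed. Call a purchase \emph{heavy} if its subtree has at least $k$ people. If there are $H$ heavy purchases, the others form at most $dH+1$ subtrees of size less than $k$. So $S_s\le H+k(dH+1)$, and there are at least $S_s/(2dk)-2$ heavy purchases besides that of the seed. We count only these.

Let $L=\lceil1/(\eps k)\rceil$ and $F_x(p)=\Pp_p(|\CC(x)|\ge k)$. Consider the window of $L$ rounds that starts with round $s$, and the $i$-th successful recommendation to $x$ in it. The subtree of $x$ can only use ties that are still unused in that round. So, given the past, this purchase is heavy with probability at most $F_x(p)$, where $p$ is the current trust. At most $L-1$ recovery steps have occurred, and $g^{k(L-1)}\le e$. By \eqref{eq:thin}, Lemma~\ref{lem:super} and optional stopping, the $i$-th purchase exists and is heavy with probability at most $ef_{x,s}$, where $f_{x,s}=\Ee F_x(p_s)$.

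By Lemma~\ref{lem:budget} this probability is also at most $d(1-\kappa)^{i/d}$. Summing the smaller bound over $i$, we see that $x$ makes at most $C\psi(f_{x,s})$ heavy purchases in the window in expectation. Here $\psi(f)=f\ln(e/f)$, which is concave and increasing on $[0,1]$.

The first $L$ rounds have at most $Cn$ buyers in expectation, by Lemma~\ref{lem:budget}. So Theorem~\ref{thm:sales} and the bounds on $N$ and $k$ give at least $c\eps nN/k$ expected heavy purchases in rounds $L,\dots,N-1$. Each of these rounds lies in $L$ of the windows with $0\le s<N$. The average of the $f_{x,s}$ is $f=\Pp(S_t\ge k)$. Jensen's inequality now gives
$L\cdot c\eps nN/k\le CnN\psi(f)$. Thus $\psi(f)\ge c/k^2$, which implies the claim.
\end{proof}

\section{Self-Organized Criticality}\label{sec:soc}

From now on the networks are dispersed. We first study a fixed trust vector below, at and above the threshold. In Section~\ref{sec:dynamics} we let trust evolve.

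By \eqref{eq:thin}, raising $p_0$ to $\bar p$ multiplies each entry of $Q$ by at most $(\bar p/p_0)^j$. So we can fix $\bar p\in(p_0,1)$ for which dispersion, or strong dispersion, still holds. We now let $Q$ denote the matrix for $\bar p$. Let $D_i=(d+1)^{ij}$, which bounds the size of a ball of radius $ij$. The row sums of $Q$ are at most $D_1$. By Riesz--Thorin interpolation there are $r\in(2,3]$ and a new $\rho<1$ with
\begin{equation}\label{eq:small}
\|Q_U\|_{a\to a}\le\rho\qquad\text{for }|U|\le\eta n\text{ and }a\in\{2,r\}.
\end{equation}
On strongly dispersed networks we take $r=3$. Put $\alpha=\frac14\left(\frac12-\frac1r\right)>0$.

In Lemmas~\ref{lem:spread}--\ref{lem:giant}, $p$ is \emph{any} vector in $[0,\bar p]^E$, and $n$ is larger than a bound that does not depend on $p$. Norms are the usual unnormalized $\ell^a$ norms, and inequalities between matrices or vectors are entrywise. Since $\chi(\beta p)$ is continuous in $\beta$ and $\chi(0)=1$, we can \emph{scale $p$ down} to obtain any reach in $[1,\chi(p)]$.

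Let $T(x,y)=\Pp_p(y\in\CC(x))$ and $u=T\one$. Thus $u_x=\Ee_p|\CC(x)|$ and $\chi=\chi(p)=\|u\|_1/n$. Let $T_i(x,y)$ be the probability that an open self-avoiding path of at least $ij$ ties joins $x$ to $y$. These matrices are symmetric, and $T_i\le T_0=T$.

We use the BK inequality~\cite{BK}: under a product measure, the probability that increasing events have disjoint witnesses is at most the product of their probabilities. It implies the tree-graph inequality~\cite{AN}
\begin{equation}\label{eq:tree}
\Pp_p(v,x\in\CC(y))\le\sum_bT(y,b)\,T(b,v)\,T(b,x).
\end{equation}

\subsection{Below the Threshold}

Dispersion prevents influence from concentrating on a few people. For a set $W$ of people, let $p^W$ be $p$ with all ties touching $W$ set to zero.

\begin{lemma}\label{lem:spread}
For $a\in\{2,r\}$, $i\ge0$ and every vector $f\ge0$,
\begin{equation}\label{eq:op}
\|T_if\|_a\le C\bigl(\rho^i\|f\|_a+n^{1/a-1}\langle u,f\rangle\bigr).
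\end{equation}
In particular $\|u\|_a\le Cn^{1/a}\chi$. Moreover, for every set $W$,
\begin{equation}\label{eq:delete}
\chi(p^W)\ge\chi-C(|W|/n)^{1-2/r}\chi^2.
\end{equation}
\end{lemma}
\begin{proof}
At most $\eta n/D_1$ entries of $f$ exceed $D_1\|f\|_1/(\eta n)$. Let $U$ be the set of people within distance $j$ of these entries, so that $|U|\le\eta n$. On the large entries $Q$ acts as $Q_U$. The other entries contribute at most $C\|f\|_1/n$ to each coordinate of $Qf$. By \eqref{eq:small},
\begin{equation}\label{eq:Q}
\|Qf\|_a\le\rho\|f\|_a+Cn^{1/a-1}\|f\|_1.
\end{equation}
Cut a path after its first $j$ ties. The BK inequality gives $T_{i+1}\le QT_i$ and $T\le B+QT$, where $B(x,y)$ indicates that $x$ and $y$ are at distance less than $j$. Note that $\|B\|_{a\to a}\le D_1$ and $\|T_if\|_1\le\langle u,f\rangle$. Applying \eqref{eq:Q} to $Tf$ and rearranging gives \eqref{eq:op} for $i=0$. Applying it to $T_0f,T_1f,\dots$ in turn and summing a geometric series gives \eqref{eq:op} for all $i$. The bound on $u$ is the case $i=0$, $f=\one$.

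If $x$ and $y$ lose their connection when the ties touching $W$ are closed, then an open self-avoiding path between them meets $W$. By the BK inequality this has probability at most $\sum_{w\in W}T(x,w)T(w,y)$. So $\chi-\chi(p^W)\le\frac1n\sum_{w\in W}u_w^2$, and H\"older's inequality gives \eqref{eq:delete}.
\end{proof}

The next lemma shows that $1/\chi$ measures the distance to the threshold. Write $\chi'=\frac{d}{ds}\chi(e^sp)\big|_{s=0}=\sum_ep(e)\,\partial\chi/\partial p(e)$.

\begin{lemma}\label{lem:growth}
We always have $\chi'\le C\chi^2$. There is a constant $K_0$ such that $\chi'\ge c\chi^2$ whenever $K_0\le\chi\le n^\alpha$. Consequently there is a constant $C_1\ge1$ such that, for all $0<\delta\le1$,
\begin{equation}\label{eq:below}
\chi(p)\le n^\alpha\quad\Longrightarrow\quad\chi(e^{-\delta}p)\le C_1/\delta.
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $T(y,z)$ in the coordinate of a tie $xx'$ is the probability that this tie is pivotal. By the BK inequality it is at most $T(y,x)T(x',z)+T(y,x')T(x,z)$. Hence $n\chi'\le d\|u\|_2^2\le Cn\chi^2$.

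For the lower bound assume $\chi\le n^\alpha$. We proceed in two steps.

\vspace{4pt}\noindent\emph{Step 1: Long triangles are rare.} Taking $f=u$ in \eqref{eq:op} gives $\|Tu\|_r\le Cn^{1/r}\chi^2$. So every person $b$ satisfies
\[
u_b\le(Tu)_b\le Cn^{1/r+2\alpha}=Cn^{1/2-2\alpha}.
\]
Apply \eqref{eq:op} with $a=2$, first to the unit vector $\one_b$ and then to $T_{i'}\one_b$. We obtain
\[
\|T_i\one_b\|_2\le C(\rho^i+n^{-2\alpha}),\qquad
\|T_iT_{i'}\one_b\|_2\le C(\rho^{i+i'}+n^{-2\alpha}).
\]
Let $M(x,b)=T(x,b)\cdot(T_iT)(x,b)$. By the Cauchy--Schwarz inequality, row $x$ of $M$ sums to at most $\|T\one_x\|_2\|TT_i\one_x\|_2$, and column $b$ sums to at most $\|T\one_b\|_2\|T_iT\one_b\|_2$. Both bounds are at most $C(\rho^i+n^{-2\alpha})$. So we can fix a constant $i$ such that, for large $n$,
\begin{equation}\label{eq:triangle}
\|M\|_{2\to2}\le\frac1{2(d+1)}.
\end{equation}

\noindent\emph{Step 2: Clusters have room to grow.} For a set $S$ of people and $x\in S$, let
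\[
w_S(x)=\sum_{x'\notin S:\ xx'\in E}p(xx')\,\Ee_{p^S}|\CC(x')|.
\]
Given $\CC(y)=S$, the ties not touching $S$ keep their original distribution. Opening a tie $xx'$ that leaves $S$ adds the cluster of $x'$ to that of $y$. Therefore
\begin{equation}\label{eq:russo}
n\chi'\ge\sum_y\Ee_p\sum_{x\in\CC(y)}w_{\CC(y)}(x).
\end{equation}
Now fix $S$ and $v\in S$. Cut an open self-avoiding path from $v$ at its last visit to $S$. The BK inequality gives
\[
u_v\le\sum_{x\in S}T(v,x)\bigl(1+w_S(x)\bigr).
\]
Each term of $w_S(x)$ is at most $u_x$, so $1+w_S(x)\le(d+1)u_x$. Also $T(v,x)=T_i(v,x)$ if $v$ and $x$ are at distance at least $ij$. Summing over $v\in S$ yields
\[
\sum_{v\in S}u_v\le D_i\sum_{x\in S}\bigl(1+w_S(x)\bigr)+(d+1)\sum_{v,x\in S}T_i(v,x)\,u_x .
\]
This holds for every set $S$. Substitute $S=\CC(y)$, take expectations and sum over $y$. Using \eqref{eq:russo} for the first term on the right and \eqref{eq:tree} for the second, we get
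\[
\|u\|_2^2\le D_i\,n(\chi+\chi')+(d+1)\langle u,Mu\rangle .
\]
By \eqref{eq:triangle} the last term is at most $\|u\|_2^2/2$. Since $\|u\|_2^2\ge n\chi^2$, it follows that $\chi^2\le2D_i(\chi+\chi')$. This proves the lower bound with $K_0=4D_i$.

Finally, suppose $\chi(p)\le n^\alpha$ and $\chi(e^{-\delta}p)\ge K_0$. Then $1/\chi(e^sp)$ decreases at rate at least $c$ on $[-\delta,0]$. So $1/\chi(e^{-\delta}p)\ge c\delta$, and \eqref{eq:below} follows.
\end{proof}

\subsection{At the Threshold}

We say that $p$ is \emph{$\delta$-high} if $\chi(e^{-\delta}p)>n^\alpha$.

\begin{lemma}\label{lem:tail}
Let $k\ge1$ and $\delta\ge0$.
\begin{enumerate}
\item[(a)] If $p$ is not $\delta$-high, then $\Pp_p(|\CC|\ge k)\le C(\delta+k^{-1/2})$.
\item[(b)] On strongly dispersed networks there is a constant $C_2$ such that $\Pp_p(|\CC|\ge k)\ge ck^{-1/2}$ whenever $C_2\sqrt k\le\min(\chi(p),n^\alpha)$.
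\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\sigma=\delta+k^{-1/2}$. We may assume $\sigma\le1$. Let $p'=e^{-2\sigma}p$. By \eqref{eq:below} we have $\chi(p')\le C_1/\sigma$.

Explore the cluster of a random person, one tie at a time. Let $P'$ and $P$ be the laws of the transcript under $p'$ and $p$. A test of a tie with $p(e)>0$ has relative entropy at most
\[
\frac{(p(e)-p'(e))^2}{p(e)(1-p(e))}\le\frac{4\sigma^2}{1-\bar p},
\]
and ties with $p(e)=0$ contribute nothing. Under $p'$ at most $d\chi(p')$ ties are tested in expectation. So the chain rule gives $\mathrm{KL}(P'\|P)\le C\sigma$. Relative entropy dominates the squared Hellinger distance, so every event $\mathcal A$ satisfies $(\sqrt{P(\mathcal A)}-\sqrt{P'(\mathcal A)})^2\le\mathrm{KL}(P'\|P)$. Hence
\[
\Pp_p(|\CC|\ge k)\le2\chi(p')/k+C\sigma\le C\sigma .
\]

(b) Scale $p$ down to $p'$ with $\chi(p')=C_2\sqrt k$. By (a) with $\delta=0$ we have $\Ee_{p'}\min(|\CC|,k)\le C\sqrt k$. This is at most $\chi(p')/2$ if $C_2$ is large. By \eqref{eq:tree} and Lemma~\ref{lem:spread} with $r=3$, both applied to $p'$, we have $\Ee_{p'}|\CC|^2\le\|u\|_3^3/n\le C\chi(p')^3$. The Cauchy--Schwarz inequality gives
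\[
\chi(p')/2\le\Ee_{p'}\bigl[|\CC|;\,|\CC|\ge k\bigr]\le\bigl(C\chi(p')^3\,\Pp_{p'}(|\CC|\ge k)\bigr)^{1/2}.
\]
So $\Pp_p(|\CC|\ge k)\ge\Pp_{p'}(|\CC|\ge k)\ge c/\chi(p')$.
\end{proof}

\subsection{Above the Threshold}

The usual sprinkling argument for a cluster of linear size needs expansion and a lower bound on the edge probabilities. We have neither, since many ties may have lost almost all trust. We use dispersion instead.

\begin{lemma}\label{lem:giant}
For every fixed $0<\delta\le1$ there are $K_\delta>1$ and $c_\delta>0$ such that $\chi(e^{-\delta}p)\ge K_\delta$ implies $\chi(p)\ge c_\delta n$.
\end{lemma}
\begin{proof}
Take $K_\delta=5C_1/\delta$. Scaling $p$ down, we may assume $\chi(e^{-\delta}p)=K_\delta$. Let $\omega'$ be the set of open ties under $p'=e^{-\delta/2}p$. Mark each person independently with probability $z=n^{-\alpha/2}$. Let $W$ be the union of the $\omega'$-clusters that contain a mark, and put $h_x=\Pp(x\in W)$.

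\vspace{4pt}\noindent\emph{Step 1: $W$ is large.} Given $W$, the ties not touching $W$ keep their original distribution. So
\[
\Ee\,\chi(p'^{\,W})\le1+\Ee_{p'}\bigl[|\CC|(1-z)^{|\CC|}\bigr]\le1+n^{\alpha/2}.
\]
By \eqref{eq:delete} there is $\zeta=\zeta(\delta)>0$ such that $|W|\le\zeta n$ implies $\chi(e^{-\delta}p^W)\ge K_\delta/2>2C_1/\delta$. By \eqref{eq:below} this forces $\chi(p'^{\,W})>n^\alpha$. Markov's inequality now gives $\Pp(|W|\le\zeta n)=o(1)$. So the average of $h$ is at least $\zeta/2$, and
\begin{equation}\label{eq:mass}
\Ee\sum_{x\in W}h_x^2=\sum_xh_x^3\ge\zeta^3n/8 .
\end{equation}

\noindent\emph{Step 2: After sprinkling, different clusters rarely come close.} Open each tie additionally and independently with probability $(p(e)-p'(e))/(1-p'(e))\ge\delta p'(e)/2$. The resulting set $\omega\supseteq\omega'$ has the law of the open ties under $p$. Let $W_1,W_2,\dots$ be the non-empty intersections of $W$ with the $\omega$-clusters.

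Fix $\gamma>0$ and an integer $R$, to be chosen below in terms of $\zeta$. Call a tie \emph{strong} if $p'(e)\ge\gamma$. For a set $Y$, let $Y^{(i)}$ consist of the people who can be reached from $Y$ along at most $ij$ strong ties. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:pack}
\sum_m|W_m^{(R)}|\le2n .
\end{equation}
Condition on $\omega'$ and the marks. With probability $1-o(1)$ there are at most $2zn$ marks. The $\omega'$-clusters in $W$ can then be grouped into parts in at most $(2zn)^{2zn}=e^{o(n)}$ ways.

Fix a grouping that violates \eqref{eq:pack}. A person lies in at most $D_R$ of the enlarged parts, so at least $n/D_R$ people lie in two of them. Among these choose $n/(D_RD_{2R})$ or more people whose balls of radius $Rj$ are disjoint. Each of these balls contains a path of at most $2Rj$ strong ties joining two different parts. If the grouping equals $(W_m)$, sprinkling has opened none of these paths completely. This has probability at most $e^{-c'n}$, where $c'=c'(\delta,\gamma,R)>0$. A union bound proves the claim.

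\vspace{4pt}\noindent\emph{Step 3: Small clusters cannot account for \eqref{eq:mass}.} Let $Y$ be any set with $|Y^{(R)}|\le\eta n$, and let $x\in Y^{(i)}$ with $i<R$. If $x$ is joined to a mark, then either a mark lies within distance $j$ of $x$, or an open self-avoiding path of more than $j$ ties leads from $x$ to a mark. In the second case, either the first $j$ ties include one that is not strong, or they end in $Y^{(i+1)}$. The BK inequality, with the marks as additional coordinates, gives
\[
h_x\le D_1z+d^j\gamma+\sum_{y\in Y^{(i+1)}}Q(x,y)\,h_y .
\]
By \eqref{eq:small} with $U=Y^{(R)}$,
\[
\|h\one_{Y^{(i)}}\|_2\le C(z+\gamma)|Y^{(R)}|^{1/2}+\rho\,\|h\one_{Y^{(i+1)}}\|_2 .
\]
Iterating and using $h\le1$, we obtain
\[
\sum_{x\in Y}h_x^2\le\bigl(\rho^R+C(z+\gamma)\bigr)^2|Y^{(R)}|\le\frac{\zeta^3}{64}\,|Y^{(R)}|,
\]
where we choose $R$ large and $\gamma$ small so that the last inequality holds for large $n$.

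Suppose that \eqref{eq:pack} holds and that every $\omega$-cluster has at most $\eta n/D_R$ people. Then we can take $Y=W_m$ for each $m$, and we get $\sum_{x\in W}h_x^2\le\zeta^3n/32$. This sum never exceeds $n$. Comparing with \eqref{eq:mass}, we conclude that with probability at least $\zeta^3/16$ some $\omega$-cluster has more than $\eta n/D_R$ people. Hence $\chi(p)\ge(\zeta^3/16)(\eta/D_R)^2\,n$.
\end{proof}

In particular, \emph{viral, dispersed networks are robust} for large $n$, so Section~\ref{sec:network} applies to them. Indeed, virality gives $\Pp_{p_0}(|\CC|\ge\theta n/2)\ge\theta/2$. By Lemma~\ref{lem:tail}(a), $p_0$ is then $\delta$-high for some fixed $\delta>0$. Scale $e^{-\delta}p_0$ down to reach $2K_\delta$. By \eqref{eq:delete}, deleting any $cn$ ties leaves reach at least $K_\delta$, and Lemma~\ref{lem:giant} applies.

\subsection{With Loss and Recovery}\label{sec:dynamics}

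We can now let trust evolve. To test how far the network is from the threshold, imagine one product with \emph{appeal} $q$, whose success probabilities are $q$ times the current trust. Its reach in round $t$ would be $\chi(qp_t)$.

\begin{theorem}\label{thm:main}
Consider the greedy strategy with a dissipative rule on viral, dispersed networks. Let $\eps=\eps(n)$ and $N=N(n)$ satisfy
\[
\eps\to0,\qquad\eps n\to\infty,\qquad\eps N\to\infty,
\]
and let $t$ be uniform in $\{0,\dots,N-1\}$. There are constants $c,C>0$ such that, for each fixed $q$ and $k$, the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $0<q<1$, then $c/(1-q)\le\chi(qp_t)\le C/(1-q)$.
\item[(b)] If $1<q\le1/p_0$, then $\chi(qp_t)\ge c(q)\,n$, where $c(q)>0$ does not depend on $n$.
\item[(c)] $\Pp(S_t\ge k\mid p_t)\le Ck^{-1/2}$. If the networks are strongly dispersed, then also $\Pp(S_t\ge k\mid p_t)\ge ck^{-1/2}$.
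\end{enumerate}
\end{theorem}
\begin{proof}
We show that, for all fixed $\delta\in(0,1]$ and $K>1$,
\begin{equation}\label{eq:goal}
\Pp\bigl(p_t\text{ is not $\delta$-high and }\chi(p_t)>K\bigr)\to1 .
\end{equation}

\noindent\emph{Step 1: Trust does not rise above the threshold.} Let $J=\lfloor\delta/(4\eps)\rfloor$, and fix a round $\tau\ge J$. By Lemma~\ref{lem:budget}, the rounds in $[\tau-J,\tau)$ have at most $J+Cn=O(n)$ buyers in expectation. By Lemma~\ref{lem:giant}, a round that starts $\delta/4$-high has at least $c_{\delta/4}n$ expected buyers. So there is a deterministic $s\in[\tau-J,\tau)$ for which $p_s$ is $\delta/4$-high with probability $O(1/J)=o(1)$.

By Lemma~\ref{lem:super}, the sequence $X_m=\chi(e^{-\delta/2}g^{-m}p_{s+m})$ is a supermartingale. If $p_s$ is not $\delta/4$-high, then $X_0\le4C_1/\delta$ by \eqref{eq:below}. If $p_{s+m}$ is $\delta$-high for some $m\le2J$, then $X_m>n^\alpha$, because $g^m\le e^{\delta/2}$. By the maximal inequality for non-negative supermartingales, both happen with probability at most $4C_1/(\delta n^\alpha)$.

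So with probability $1-o(1)$, uniformly in $\tau\ge J$, no round in $[\tau,\tau+J]$ starts $\delta$-high. Since $J=o(N)$, this proves the first half of \eqref{eq:goal}.

\vspace{4pt}\noindent\emph{Step 2: No recent cascade is macroscopic.} Fix $\xi>0$. We claim that with probability $1-o(1)$, uniformly in $\tau\ge A+1/\eps$, every round in $[\tau-A,\tau)$ has fewer than $\xi n$ buyers.

By Lemma~\ref{lem:tail}(a) we can fix $\delta'$ and $k'$ with the following property: if $p$ is not $\delta'$-high, then at most $\xi n/2$ people lie in clusters of size at least $k'$, in expectation. Changing one tie changes this number by at most $2k'$. By the bounded differences inequality~\cite{McD}, a cluster of size at least $\xi n$ then has probability $e^{-\Omega(n)}$. The interval $[\tau-A,\tau)$ is covered by a bounded number of the windows of Step~1 for $\delta'$. A union bound over its $A=o(n)$ rounds proves the claim.

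\vspace{4pt}\noindent\emph{Step 3: Trust does not fall below the threshold.} Call round $m$ \emph{quiet} if $\chi(p_m)\le2K$. By virality, round $0$ is not quiet. Suppose $\chi(p_t)\le K$, and let $s<t$ be the last round before $t$ that is not quiet. Call a tie \emph{damaged} if $p_t(e)<p_s(e)$. Scale $p_s$ down to reach $2K$, and apply \eqref{eq:delete} to the set of endpoints of the damaged ties. Since $\chi(p_t)\le K$, there must be at least $\zeta n$ damaged ties, where $\zeta=\zeta(K)>0$.

To count them, give each tie a counter with $b_0(e)=0$ and
\[
b_{m+1}(e)=\begin{cases}b_m(e)+2A&\text{if round $m$ is quiet and uses $e$,}\\ \max(b_m(e)-1,0)&\text{otherwise.}\end{cases}
\]
We claim that for every damaged tie $e$,
\begin{equation}\label{eq:cases}
b_t(e)>0,\qquad\text{or}\qquad e\text{ is used in round $s$ and }s\ge t-A .
\end{equation}
For $m\ge s$ let $y_m=\max\bigl(\ln(p_s(e)/p_m(e))/\eps,\,0\bigr)$. Then $y_s=0$ and $y_t>0$. If round $m$ uses $e$, then $y_{m+1}\le y_m+A$. Otherwise $y_{m+1}\le\max(y_m-1,0)$.

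All rounds in $(s,t)$ are quiet. If one of them uses $e$, let $m$ be the first. Then $y_{m+1}\le2A\le b_{m+1}(e)$. The inequality $y\le b$ persists until round $t$, so $b_t(e)>0$. If none of them uses $e$, then $y_t>0$ requires that round $s$ uses $e$ and that $t-s-1<A$. This proves \eqref{eq:cases}.

A quiet round uses at most $2dK$ ties in expectation. Each such use accounts for at most $2A+1$ rounds that start with a positive counter. Averaging over $t$, we get
\[
\Ee\,|\{e:b_t(e)>0\}|\le2dK(2A+1)=o(n).
\]
So with probability $1-o(1)$, fewer than $\zeta n/2$ ties are of the first kind in \eqref{eq:cases}. By Step~2 with $\xi=\zeta/(2d)$, and since $A+1/\eps=o(N)$, the same holds for the second kind. Hence $\Pp(\chi(p_t)\le K)\to0$, which completes the proof of \eqref{eq:goal}.

\vspace{4pt}\noindent\emph{Step 4: Conclusion.} For the upper bound in (a), take $\delta=(1-q)/2$. Then $q\le e^{-2\delta}$, and we apply \eqref{eq:below} to $e^{-\delta}p_t$. For the lower bound we may assume $q\ge1/2$, since $\chi\ge1$. Integrating $\chi'\le C\chi^2$ gives $1/\chi(qp_t)\le1/K+C\ln(1/q)$, and we take $K=1/(1-q)$.

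For (b), choose $\delta\in(0,1]$ with $e^\delta\le\min(q,\bar p/p_0)$. Take $K=K_\delta$ and apply Lemma~\ref{lem:giant} to $e^\delta p_t$. For (c), apply Lemma~\ref{lem:tail} with $\delta=k^{-1/2}$ and $K>C_2\sqrt k$.
\end{proof}

The horizon $N$ may be arbitrarily large compared with $n$, so the theorem describes the long run as well as the first stage after the initial burst. Parts (a) and (b) show that the usual products sit exactly at the threshold. Any fixed gain in appeal makes a product viral, and any fixed loss leaves it with a bounded audience. The exponents do not depend on $p_0$, on $l$ or on the network.

Neither condition on $\eps$ can be dropped from the two-sided bound in (c). If $\eps n$ stays bounded along a subsequence, then so does $\Ee S_t$, by Theorem~\ref{thm:sales}. This contradicts the lower bound, because $\sum_kk^{-1/2}$ diverges. If $\eps$ stays bounded away from zero along a subsequence, then $\Ee S_t=\Omega(n)$ there, by robustness and the same theorem. This contradicts the upper bound for large $k$.

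\section{Discussion and Future Work}

What can a shop expect from a referral program that runs for a long time? On a robust network its sales are set, up to a constant factor, by the speed at which trust recovers. Paying people to recommend more cleverly cannot change this order. Under the assumptions of Theorem~\ref{thm:main}, the network also adapts to the products it usually sees, and a new product has a real chance of going viral only if it is better than they are.

This matters for pricing. The Shapley price of a single recommendation in~\cite{DHW} is half of the extra profit that it brings in expectation. In the critical state a campaign has $\Theta(\eps n)$ expected buyers, but its median size is bounded. So a price that includes the resulting cascade may depend mostly on events that a seller will seldom observe.

Several questions remain open. We gave each tie a single trust level, and Section~\ref{sec:soc} uses this symmetry. Does Theorem~\ref{thm:main} hold when the two directions have separate levels? With reset and $p_0+l>1$, a recommendation can raise expected trust and Lemma~\ref{lem:super} fails. Do booms and crashes then replace the critical state? Our sharp tail bound is for fixed $k$. How far does the power law extend as a function of $n$ and $\eps$? Finally, what is the true exponent on robust networks that are not dispersed, where we only have Theorem~\ref{thm:heavy}?

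\end{document}
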